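\documentclass[11pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\rmin}{r_{\min}}

\title{Closing the Gap in Delay Constrained Routing:\\
an Approximation Scheme and an Exact Algorithm\\
with Polynomial Smoothed Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Delay Constrained Routing (DCR) one selects a path for a flow and reserves rates on its arcs, at minimum cost, so that the worst-case delay meets a deadline. The recent Spatial Benders algorithm of Frangioni, Galli, Mencarelli and Sorbera needs no general-purpose solver, but it may stop with a duality gap, and its running time has not been bounded. We show that this gap can be arbitrarily large, and we give solver-free algorithms that remove it. The first finds a feasible solution and a lower bound within a factor $1+\varepsilon$ of each other, in a number of operations polynomial in $1/\varepsilon$ and the size of the graph alone. The second is exact on every instance. Its expected running time is polynomial when the fixed link delays are randomly perturbed, all other data being arbitrary. In the same model, optimal paths for all deadlines up to a given one can be computed in expected polynomial time. We also prove that DCR is $\NP$-hard even with identical reservation costs.\\*[2mm]
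{\bf Keywords:} Delay-constrained routing, Mixed-integer non-linear programming, Approximation schemes, Branch-and-bound, Smoothed analysis.
\end{abstract}

\section{Introduction}\label{sec:intro}

Real-time traffic in a packet network needs a guarantee on the time that any packet takes to reach its destination. The operator obtains this guarantee by choosing a route and reserving bandwidth on its links. Larger reservations reduce the delay, but leave less capacity for other traffic. The \emph{Delay Constrained Routing} problem (DCR) asks for the cheapest route and reservation that meet a given deadline.

\smallskip\noindent
DCR is $\NP$-hard, and it can be written as a Mixed-Integer Second-Order Cone Program \cite{FGS15}. Frangioni, Galli, Mencarelli and Sorbera \cite{FGMS} recently proposed a \emph{Spatial Benders} (SB) algorithm, which branches on the minimum reserved rate and bounds the remaining problem by Lagrangian duality. SB is fast in their experiments, but what it solves is a relaxation. On one of their topologies 28\% of the flows are left with a gap, and on another the gap exceeds 50\%. They leave open how to close this gap, pointing out two obstacles: branching on arcs destroys the shortest path structure, and it is unclear how to nest this branching with the one on the minimum rate.

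\smallskip\noindent
This paper answers the question and adds complexity guarantees. We first show that the gap can be reduced to any $\varepsilon>0$ by a fully polynomial approximation scheme (FPTAS) that respects the deadline exactly. We then give an exact Branch-and-Bound algorithm whose bounds come from slightly relaxing the deadline. Under a random perturbation of the link delays, a polynomially small relaxation and very few branchings suffice. To the best of our knowledge, these are the first FPTAS and the first polynomial smoothed bound for general DCR. The FPTAS of \cite{FGS15} requires all arcs of the path to receive the same rate.

\smallskip\noindent
Section~\ref{sec:prob} defines the problem, states the main theorem and reviews earlier work. Section~\ref{sec:limits} shows the limits of the Lagrangian bound. Section~\ref{sec:sub} solves two subproblems, and Section~\ref{sec:approx} gives the FPTAS. The exact algorithm is described in Section~\ref{sec:algo} and analysed in Section~\ref{sec:time}. Section~\ref{sec:end} concludes.

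\section{Problem definition}\label{sec:prob}

We consider the single-flow single-path model of \cite{FGMS}. The network is a digraph $G=(N,A)$ with $n$ nodes and $m\ge n-1$ arcs, a source $s$ and a destination $d\ne s$. Parallel arcs are allowed. The flow has a burst $\sigma>0$, an arrival rate $\rho>0$ and a deadline $\delta>0$, and $L>0$ is the maximum packet size. Arc $a$ has a capacity $c_a$, a reservation cost $f_a\ge0$ and a fixed delay $l_a\ge0$. The last is denoted $\bar l_{ij}$ in \cite{FGMS}; it is the link delay plus node and transmission terms. Arcs with $c_a<\rho$ cannot be used, and we assume that there are none.

\smallskip\noindent
A \emph{path} is a simple $s$-$d$ path, and $c_P=\min_{a\in P}c_a$. A \emph{solution} is a pair $(P,r)$, where $P$ is a path and $\rho\le r_a\le c_a$ for $a\in P$. With $\rmin=\min_{a\in P}r_a$, its cost and its worst-case delay are
\[
 C(P,r)=\sum_{a\in P}f_ar_a,\qquad
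 D(P,r)=\frac{\sigma}{\rmin}+\sum_{a\in P}\Big(\frac{L}{r_a}+l_a\Big).
\]
It is \emph{feasible} if $D(P,r)\le\delta$. For any real $t$ let
\[
 V_P(t)=\min\{\,C(P,r):D(P,r)\le t\,\},\qquad V(t)=\min_P V_P(t),
\]
where $\min\emptyset=+\infty$. DCR asks for a solution attaining $V(\delta)$.

\subsection{Main result}

We count arithmetic operations and comparisons on real numbers at unit cost. Optimal rates can be irrational, so the exact algorithms also use square roots at unit cost. The FPTAS uses rational operations only. The notation $\Ot$ hides powers of $\log(2m/\varepsilon)$.

\smallskip\noindent
Let $\kappa$ be the number of distinct capacities, and let $\chi$ be the least number of intervals $[x,2x]$ that cover the positive costs. Both are at most $m$. In the experiments of \cite{FGMS}, $\kappa\le3$. An instance is \emph{$\varphi$-perturbed} if the $l_a$ are independent non-negative random variables with densities at most $\varphi$, while all other data are fixed. For example, one may add to each link delay of an arbitrary instance an independent uniform amount in $[0,1/\varphi]$. We write
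\[
 \Phi=m\cdot\max\{1,\varphi\delta\}.
\]

\begin{theorem}\label{thm:main}
There are deterministic algorithms with the following properties.
\begin{enumerate}
\item[(i)] Given any instance and $\varepsilon\in(0,1]$, the first detects infeasibility, or returns a number $LB\le V(\delta)$ and a feasible solution of cost at most $(1+\varepsilon)LB$. Its running time is
\[
 \Ot\Big(mn\Big(\frac{\kappa}{\varepsilon}+\frac{\chi}{\varepsilon^2}\Big)+\kappa m^2\Big).
\]
\item[(ii)] Given any instance, the second detects infeasibility or returns an optimal solution. On $\varphi$-perturbed instances its running time $T$ satisfies
\[
 \big(\mathbb E[T^q]\big)^{1/q}=O\big(mn^2\Phi^2\log^2(2\Phi)\big)
\]
for every fixed integer $q\ge1$.
\item[(iii)] Given any instance, the third returns a set $\mathcal L$ of paths with $V(t)=\min_{P\in\mathcal L}V_P(t)$ for all $t\in[0,\delta]$. On $\varphi$-perturbed instances $\mathbb E|\mathcal L|=O(\Phi\log(2\Phi))$, and the expected running time is $O(mn^2\Phi^3\log^2(2\Phi))$.
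\end{enumerate}
\end{theorem}

\noindent
The algorithms need no knowledge of $\varphi$ or of the distributions.

\subsection{Earlier work}

Routing with one common rate on the whole path was studied by Orda \cite{O99}. This \emph{equal rate} version is polynomial for identical costs, and it has an FPTAS for general costs \cite{FGS15}. Rate allocation on a given path is treated in \cite{DKS12}. Lagrangian methods for general DCR appear in \cite{FGS24,FGMS}.

\smallskip\noindent
When $c_a=\rho$ for all arcs, DCR is the Constrained Shortest Path problem. For that problem one can round the costs \cite{H92,LR01} or the delays \cite{GRKL01}, and we use both ideas. A near-linear scheme is now available if both criteria may be violated \cite{A26}. Lorenz et al.\ \cite{LORS06} give approximation schemes for links offering several cost--delay options. Their delays are additive, whereas the term $\sigma/\rmin$ couples all arcs of the path.

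\smallskip\noindent
Our perturbation model and the strategy of gradually increasing the precision are those of Beier and V\"ocking \cite{BV06}. R\"oglin and Teng \cite{RT09} obtained polynomial expected running times by considering several near-optimal solutions together; see also the survey \cite{R20}. Their linear independence argument underlies Proposition~\ref{prop:fail}. These works concern binary programs in which the random data appear linearly. Their theorems do not cover DCR: the rates are continuous, and eliminating them leaves an objective $V_P(\delta)$ that depends nonlinearly on the random delays. We deal with this by using only the randomness of arcs \emph{outside} an optimal path.

\section{Limits of the Lagrangian bound}\label{sec:limits}

The lower bounds produced by SB never exceed $\inf_{z\ge\rho}\underline v(z)$, where
\[
 \underline v(z)=\sup_{\lambda\ge0}\ \min_{(P,r):\,\rmin\ge z}
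 \Big\{C(P,r)+\lambda\Big(\frac\sigma z+\sum_{a\in P}\Big(\frac L{r_a}+l_a\Big)-\delta\Big)\Big\}
\]
is the relaxed value function of \cite[Sections 4--5]{FGMS}. No amount of branching on $z$ turns this bound into an approximation guarantee.

\begin{proposition}\label{prop:gap}
For every $R\ge2$ there is an instance with three nodes and unit costs such that $V(\delta)=R+1$ and $\underline v(\rho)\le3$.
\end{proposition}
\begin{proof}
Let $L=\sigma=\rho=1$ and $\delta=3$. Arc $(s,d)$ has capacity $1$ and fixed delay $1+1/(2R^2)$. Arcs $(s,u)$ and $(u,d)$ have capacities $1$ and $2R$, and each has fixed delay $(1-1/R)/2$.

The direct path has cost $1$ and exceeds the deadline by $1/(2R^2)$. The other path is feasible exactly when $r_{ud}\ge R$, so $V(\delta)=R+1$. With $r_{ud}=2R$ it has cost $2R+1$ and delay $\delta-1/(2R)$. Average the direct solution and this last one with weights $1-1/R$ and $1/R$. The mean cost is $3$ and the mean delay is less than $\delta$. Hence, for $z=1$ and every $\lambda\ge0$, one of the two has Lagrangian value at most $3$.
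\end{proof}

\noindent
The usual hardness proof for DCR relies on arbitrary costs. The next result shows that minimizing the total bandwidth is already hard.

\begin{proposition}\label{prop:hard}
DCR is $\NP$-hard when $f_a=1$ for all $a\in A$.
\end{proposition}
\begin{proof}
Take an instance of {\sc Partition}, with positive integers $b_1,\dots,b_k$ of sum $2U$. Set $L=\sigma=\rho=1$, $\lambda=(1+2U)^2$ and $\delta=2k+3-U/\lambda$. Build a chain of $k+1$ arcs from $s$ to $d$, each with capacity $1$ and fixed delay $1$. For $i=1,\dots,k$, add an arc parallel to the $i$-th one, with capacity $1+b_i$ and fixed delay $2-1/(1+b_i)-b_i/\lambda>0$.

The last arc forces $\rmin=1$. Since $r+\lambda/r$ is strictly decreasing on $[1,1+2U]$, every arc satisfies $r_a+\lambda(1/r_a+l_a)\ge1+2\lambda$, with equality exactly at $r_a=c_a$. Thus every feasible solution has
\[
 C\ \ge\ C+\lambda(D-\delta)\ \ge\ (k+1)(1+2\lambda)+\lambda-\lambda\delta\ =\ k+1+U .
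\]
Equality holds throughout exactly when all rates are at capacity and $D=\delta$. At capacity $D=2k+3-X/\lambda$, where $X$ is the sum of the $b_i$ over the added arcs in the path. So $V(\delta)\le k+1+U$ if and only if some subset of the $b_i$ has sum $U$.
\end{proof}

\noindent
The parallel arcs can be avoided by following each of them with a private arc of capacity $1$ and fixed delay $1$. This adds $k$ to every cost and $2k$ to every delay.

\section{Solving the subproblems}\label{sec:sub}

We need two subroutines. The first finds the best rates on a given path. The second chooses a path and its rates together, once the rates have been discretized.

\subsection{Fixed path}

\begin{lemma}\label{lem:path}
Given $P$ and $t$, one can compute $V_P(t)$, and optimal rates if it is finite, in time $O(n\log n)$.
\end{lemma}
\begin{proof}
If $D(P,c)>t$, the value is $+\infty$. Otherwise, if all costs on $P$ vanish, take $r=c$. In the remaining case let $\tau>0$ be the unique root of
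\begin{equation}\label{eq:tau}
 \textstyle\sum_{a\in P}(f_a-L\tau)^+=\sigma\tau ,
\end{equation}
which is found by sorting the costs. For $\mu\ge0$ define
\begin{equation}\label{eq:rates}
\begin{aligned}
 z(\mu)&=\min\{c_P,\max\{\rho,\mu/\sqrt\tau\}\},\\
 r_a(\mu)&=\min\{c_a,\max\{z(\mu),\mu\sqrt{L/f_a}\}\},
\end{aligned}
\end{equation}
with $r_a(\mu)=c_a$ if $f_a=0$.

This pair minimizes $C(P,r)+\mu^2(\sigma/z+\sum_{a\in P}L/r_a)$ subject to $\rho\le z\le r_a\le c_a$. Indeed, for fixed $z$ the problem separates by arcs, and the best rates have the displayed form, as in \cite{FGMS}. The resulting function of $z$ has derivative $\sum_{a\in P}(f_a-L\mu^2/z^2)^+-\sigma\mu^2/z^2$. By \eqref{eq:tau}, this has the sign of $z-\mu/\sqrt\tau$.

The function $E(\mu)=\sigma/z(\mu)+\sum_{a\in P}(L/r_a(\mu)+l_a)$ is continuous and non-increasing, and it equals $D(P,c)$ for large $\mu$. Take $\mu=0$ if $E(0)\le t$, and otherwise solve $E(\mu)=t$. Then $D(P,r(\mu))\le E(\mu)\le t$. Moreover, any $r'$ with $D(P,r')\le t$ satisfies
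\[
 C(P,r')\ge C(P,r')+\mu^2(D(P,r')-t)\ge C(P,r(\mu))+\mu^2(E(\mu)-t),
\]
and the last term is zero. So $r(\mu)$ is optimal.

Each function in \eqref{eq:rates} has $O(1)$ breakpoints, between which it is constant or proportional to $\mu$. Hence $E$ has $O(n)$ pieces of the form $\alpha+\alpha'/\mu$, and $\mu$ is found by binary search over the pieces.
\end{proof}

\subsection{Discretized rates}

The next lemma combines the usual dynamic program for constrained paths with the speed-up for convex weights of \cite{HL87,GG89}.

\begin{lemma}\label{lem:dp}
Let $K\ge1$ be an integer. Suppose that each arc $a$ has an integer $p_a\ge1$ and a convex function $w_a:[p_a,\infty)\to\mathbb R_+$ that can be evaluated in constant time. Then
\begin{equation}\label{eq:dp}
 \min\Big\{\sum_{a\in P}w_a(j_a): P\text{ a path},\ j_a\ge p_a\text{ integer},\ \sum_{a\in P}j_a\le K\Big\}
\end{equation}
can be solved in time $O(mK\log(2K))$.
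\end{lemma}
\begin{proof}
We may optimize over walks, since deleting a cycle increases neither sum. Let $W(v,k)$ be the least weight of an $s$-$v$ walk whose integers sum to $k$. Then $W(s,0)=0$, $W(v,0)=+\infty$ for $v\ne s$, and for $k\ge1$
\[
 W(v,k)=\min_{a=(u,v)}\ \min_{0\le i\le k-p_a}\{W(u,i)+w_a(k-i)\}.
\]
Process $k$ in increasing order, and fix an arc $a=(u,v)$. An index $i$ with finite $W(u,i)$ becomes available at $k=i+p_a$, when that value is already known. For $i<i'$, convexity makes $w_a(k-i')-w_a(k-i)$ non-increasing in $k$. So once $i'$ is at least as good as $i$, it stays so.

Maintain a partition of $\{k,\dots,K\}$ into consecutive blocks, each labelled with a best available index. A new index is best on a final segment, possibly empty. This segment is found by deleting blocks from the right and then doing one binary search. Each insertion creates at most one block, so the total work for the arc is $O(K\log(2K))$.
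\end{proof}

\section{Approximating the optimal value}\label{sec:approx}

In this section we prove Theorem~\ref{thm:main}(i). As in \cite{H92,LR01}, we first estimate $V(\delta)$ within a polynomial factor, and then refine the estimate with an approximate test.

\subsection{An initial estimate}

Call $\beta\ge0$ \emph{admissible} if some feasible solution has $f_ar_a\le\beta$ on all its arcs. For a feasible instance there is a least admissible value $\beta^*$, by compactness, and $\beta^*\le V(\delta)\le n\beta^*$.

\smallskip\noindent
Let $u_a(\beta)=\min\{c_a,\beta/f_a\}$, with $u_a(\beta)=c_a$ if $f_a=0$. Raising a rate never increases the delay, so admissibility can be tested with $r_a=u_a(\beta)$. This is a quickest path problem \cite{CC90}. For each value $z\ge\rho$ among the $u_a(\beta)$, find a shortest path on the arcs with $u_a(\beta)\ge z$, with lengths $l_a+L/u_a(\beta)$, and compare its length with $\delta-\sigma/z$. The test takes time $\Ot(m^2)$ and returns a solution when it succeeds.

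\begin{lemma}\label{lem:est}
In time $\Ot(\kappa m^2)$ one can detect infeasibility, or find an admissible $\hat\beta\le n\beta^*$.
\end{lemma}
\begin{proof}
Sort the $O(\kappa m)$ numbers $0$, $f_a\rho$ and $f_ac_b$, for $a,b\in A$. The instance is feasible exactly when the largest is admissible. If $0$ is admissible, we are done. Otherwise binary search gives consecutive numbers with $\beta_1<\beta^*\le\beta_2$.

On $I=(\beta_1,\beta_2)$ the order of the values $u_a(\beta)$, and their position relative to $\rho$, do not change. In constructing the candidates below, ignore the arcs with $u_a<\rho$ on $I$. Every other arc is either \emph{saturated}, with $u_a=c_a$ throughout $I$, or \emph{elastic}, with $u_a=\beta/f_a$ throughout $I$.

Consider the pairs $(b,e)$ where $b$ is elastic, and $e$ is either $b$ itself or a saturated arc, one for each capacity value. Let $G_{be}$ consist of the arcs with $u_a\ge u_e$ on $I$, except the elastic arcs with $f_a>f_b$. Give elastic arcs length $l_a$ and saturated arcs length $l_a+L/c_a$, and let $\Lambda_{be}$ be the length of a shortest path in $G_{be}$. For all $\beta>0$ put
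\[
 g_{be}(\beta)=\Lambda_{be}+\frac{Lf_b}{\beta}+
 \begin{cases}\sigma f_b/\beta&\text{if }e=b,\\ \sigma/c_e&\text{otherwise.}\end{cases}
\]
Let $\beta_{be}$ be the root of $g_{be}(\beta)=\delta$, when there is one. By binary search, find the least admissible number $\hat\beta$ among $\beta_2$ and the values $n\beta_{be}$. There are at most $m(\kappa+1)$ pairs, which gives the time bound.

If $\beta^*=\beta_2$ the claim is clear. Otherwise $\beta^*\in I$. Let $P$ be a path that is feasible with rates $u_a(\beta^*)$. It has an elastic arc, since otherwise a smaller $\beta\in I$ would be admissible. Let $b$ be its elastic arc of largest cost. Take $e=b$ if $b$ has the least rate on $P$, and otherwise let $e$ represent the capacity that gives the least rate. Then $P$ lies in $G_{be}$ and its delay is at least $g_{be}(\beta^*)$. So $\beta_{be}$ exists and $\beta_{be}\le\beta^*$.

Conversely, for $\beta\in I$ the shortest path of $G_{be}$, with rates $u_a(\beta)$, has delay at most $g_{be}(\beta/n)$. Hence every $\beta\in I$ with $\beta\ge n\beta_{be}$ is admissible. Since $\beta^*$ is interior to $I$, this forces $\beta^*\le n\beta_{be}$. Thus $n\beta_{be}$ is an admissible candidate not exceeding $n\beta^*$.
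\end{proof}

\subsection{Sampling the minimum rate}

Given a target cost, the continuous search over $z$ can be replaced by a list whose length does not depend on $\max_a c_a/\rho$.

\begin{lemma}\label{lem:grid}
Given $B>0$ and $\varepsilon\in(0,1]$, one can list a set $Z\subset[\rho,\infty)$ of size $\kappa+O(\chi\log n/\varepsilon)$ with the following property. If $V(\delta)\le B$, there are $z\in Z$ and a solution $(P,r')$ with
\[
 \rmin'\ge z,\qquad C(P,r')\le\Big(1+\frac\varepsilon2\Big)B,\qquad
 \frac\sigma z+\sum_{a\in P}\Big(\frac L{r'_a}+l_a\Big)\le\delta .
\]
\end{lemma}
\begin{proof}
Cover the positive costs greedily with $\chi$ intervals $[x,2x]$. Let $\mathcal F$ contain $2^ix$ for each left endpoint $x$ and each $i=0,\dots,\lceil\log_2(2n)\rceil$. Let $Z$ consist of the capacities and of those numbers $i\varepsilon B/(2F)$, with $F\in\mathcal F$ and $i=1,\dots,\lceil4/\varepsilon\rceil$, that are at least $\rho$.

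Let $(P,r)$ be feasible with cost at most $B$, and write $f(P)=\sum_{a\in P}f_a$. If $f(P)=0$, take $z=c_P$. Otherwise some $F\in\mathcal F$ satisfies $f(P)\le F\le2f(P)$, so that $\rmin\le B/f(P)\le2B/F$. Round $\rmin$ up to a multiple of $\varepsilon B/(2F)$, and let $z$ be the smaller of this number and $c_P$.

In both cases $z\in Z$ and $\rmin\le z\le c_P$. The rates $r'_a=\max\{r_a,z\}$ respect the capacities and the displayed delay bound. They raise the cost by at most $(z-\rmin)f(P)\le\varepsilon B/2$.
\end{proof}

\begin{proposition}\label{prop:test}
Given $B>0$ and $\varepsilon\in(0,1]$, one can find a feasible solution of cost at most $(1+\varepsilon)B$, or conclude that $V(\delta)>B$, in time $\Ot(mn(\kappa/\varepsilon+\chi/\varepsilon^2))$.
\end{proposition}
\begin{proof}
Let $\Delta=\varepsilon B/(2n)$ and $K=\lfloor(1+\varepsilon)B/\Delta\rfloor=O(n/\varepsilon)$. For each $z\in Z$, solve \eqref{eq:dp} on the arcs with $c_a\ge z$, with
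\[
 p_a=\max\{1,\lceil f_az/\Delta\rceil\},\qquad
 w_a(j)=l_a+L\max\Big\{\frac1{c_a},\frac{f_a}{j\Delta}\Big\}.
\]
These functions are convex, and $w_a(j)=l_a+L/u_a(j\Delta)$. Suppose that some optimal value is at most $\delta-\sigma/z$. The rates $u_a(j_a\Delta)$ lie in $[z,c_a]$, so they give a feasible solution of cost at most $K\Delta\le(1+\varepsilon)B$.

This must happen if $V(\delta)\le B$. Take $z$ and $(P,r')$ from Lemma~\ref{lem:grid}, and set $j_a=\max\{1,\lceil f_ar'_a/\Delta\rceil\}$. Then $j_a\ge p_a$ and $u_a(j_a\Delta)\ge r'_a$. Also $\sum_{a\in P}j_a\le(1+\varepsilon/2)B/\Delta+n=(1+\varepsilon)B/\Delta$, so this integer is at most $K$. The time bound follows from Lemma~\ref{lem:dp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Apply Lemma~\ref{lem:est}. If $\hat\beta=0$, we have a feasible solution of cost zero. Otherwise put $\varepsilon'=\varepsilon/3$, $B_-=\hat\beta/n$ and $B_+=n\hat\beta$. Then $B_-\le V(\delta)$, and we know a feasible solution of cost at most $(1+\varepsilon')B_+$. Bisection of $[B_-,B_+]$, using Proposition~\ref{prop:test} with accuracy $\varepsilon'$, preserves both facts. After $O(\log(n/\varepsilon))$ steps $B_+\le(1+\varepsilon')B_-$. Since $(1+\varepsilon')^2\le1+\varepsilon$, we may return $LB=B_-$.
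\end{proof}

\section{The Full Algorithm}\label{sec:algo}

We now turn to exact solutions. The algorithm has a bounding procedure, a branching rule, and an outer loop that controls the precision.

\subsection{Bounding}

This time we round the delays and keep the costs exact. The range of the minimum rate is partitioned uniformly in $\sigma/z$.

\begin{lemma}\label{lem:bound}
Let $H$ be a subgraph of $G$, let $t\le\delta$, and let $\eta=\delta/M$ for an integer $M\ge1$. A procedure {\sc Bound}$(H,t,\eta)$ computes, in time $O(mnM^2\log(nM))$, a value $LB_H\in[0,+\infty]$ with $LB_H\le V_P(t)$ for all paths $P$ of $H$. If $LB_H$ is finite, it also returns a solution $(P_H,r)$ in $H$ with cost $LB_H$ and delay at most $t+\eta$.
\end{lemma}
\begin{proof}
Let $\Delta=\eta/(2n)$. There are at most $2M$ integers $i\ge1$ with $(i-1)\eta/2<t$. For each of them put
\[
 z_i=\max\Big\{\rho,\frac{2\sigma}{i\eta}\Big\},\qquad
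 K_i=\Big\lfloor\frac{t-(i-1)\eta/2}{\Delta}\Big\rfloor+n=O(nM).
\]
Solve \eqref{eq:dp} with $K=K_i$ on the arcs of $H$ with $c_a\ge z_i$, using
\[
 p_a=\Big\lceil\frac{l_a+L/c_a}{\Delta}\Big\rceil,\quad
 \hat r_a(j)=\max\Big\{z_i,\frac{L}{j\Delta-l_a}\Big\},\quad
 w_a(j)=f_a\hat r_a(j).
\]
For $j\ge p_a$ the function $w_a$ is convex, $z_i\le\hat r_a(j)\le c_a$, and $l_a+L/\hat r_a(j)\le j\Delta$. Let $LB_H$ be the least value found. If it is finite, the corresponding rates $\hat r_a(j_a)$ give a delay of at most
\[
 i\eta/2+K_i\Delta\le t+\eta/2+n\Delta=t+\eta .
\]

Now let $(P,r)$ be any solution in $H$ with delay at most $t$. Choose $i$ with $(i-1)\eta/2<\sigma/\rmin\le i\eta/2$. This index is among those considered, and $z_i\le\rmin$. The integers $j_a=\lceil(l_a+L/r_a)/\Delta\rceil$ satisfy $j_a\ge p_a$, $\sum_{a\in P}j_a\le K_i$ and $\hat r_a(j_a)\le r_a$. Hence $LB_H\le C(P,r)$. The time bound follows from Lemma~\ref{lem:dp}.
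\end{proof}

\subsection{Branching}

Forcing a path through arbitrary arcs is hard, but forcing an initial segment is easy. We therefore use the partition of Yen and Lawler \cite{Y71,L72}. Let $P_H=(a_1,\dots,a_p)$. For $i=1,\dots,p$, the \emph{child} $H_i$ is obtained from $H$ by deleting $a_i$ and, for each $i'<i$, every other arc with the same tail as $a_{i'}$. The paths of $H_i$ are exactly the paths of $H$ that first differ from $P_H$ in their $i$-th arc. So the children partition the paths of $H$ other than $P_H$, and each child is again a DCR instance.

\smallskip\noindent
The procedure {\sc Window}$(t,\eta,k)$ tries to solve DCR for all deadlines in $[t-\eta,t]$ with at most $k$ branchings. It keeps a list $\mathcal L$ of paths and a set $\mathcal O$ of open subgraphs. At all times
\[
 UB=\min_{P\in\mathcal L}V_P(t-\eta),
\]
computed by Lemma~\ref{lem:path}. Whenever a subgraph $H$ enters $\mathcal O$, we obtain $LB_H$ and $P_H$ from {\sc Bound}$(H,t,\eta)$.
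\begin{enumerate}
\item Let $\mathcal L$ consist of the path returned by {\sc Bound}$(G,t-2\eta,\eta)$, if there is one. Let $\mathcal O=\{G\}$.
\item If $LB_H\ge UB$ for all $H\in\mathcal O$, \emph{succeed} and return $\mathcal L$.
\item If $k$ branchings have been made, \emph{fail}.
\item Branch: choose $H\in\mathcal O$ with least $LB_H$, add $P_H$ to $\mathcal L$, and replace $H$ by its children. Go to Step 2.
\end{enumerate}

\begin{proposition}\label{prop:window}
If {\sc Window}$(t,\eta,k)$ succeeds, then $V(t')=\min_{P\in\mathcal L}V_P(t')$ for all $t'\in[t-\eta,t]$. It succeeds whenever $k$ is at least the number of paths of $G$.
\end{proposition}
\begin{proof}
The open subgraphs partition the paths not yet selected in Step 4. On success, a path $Q\notin\mathcal L$ therefore lies in some open $H$, and
\[
 V_Q(t')\ge V_Q(t)\ge LB_H\ge UB\ge\min_{P\in\mathcal L}V_P(t').
\]
The paths selected in Step 4 are distinct. Once all paths have been selected, every open subgraph has $LB_H=+\infty$, and Step 2 succeeds.
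\end{proof}

\subsection{Increasing the precision}\label{ssec:outer}

A \emph{call of level $j$} is a call {\sc Window}$(t,\delta2^{-j},j)$.

\smallskip\noindent
The \emph{exact algorithm} makes calls of level $j=1,2,\dots$ with $t=\delta$, until one succeeds. It then applies Lemma~\ref{lem:path}, with deadline $\delta$, to the listed paths. It returns the best solution found, or reports infeasibility if there is none.

\smallskip\noindent
The \emph{parametric algorithm} starts with calls of level $1$ on $[0,\delta/2]$ and $[\delta/2,\delta]$. When a call of level $j$ fails, its interval is halved, and both halves receive calls of level $j+1$. The output is the union of the lists of the successful calls.

\smallskip\noindent
By Proposition~\ref{prop:window}, both algorithms terminate and are correct on every instance.

\section{Running time}\label{sec:time}

It remains to show that calls of high level rarely fail. The first step is deterministic, and takes care of ties between paths.

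\subsection{The probability of failure}

\begin{lemma}\label{lem:strip}
Suppose that {\sc Window}$(t,\eta,k)$ fails, and let $B=V(t-\eta)$. For one of the relations $<$ and $\le$, which we denote by $\prec$, the following hold.
\begin{enumerate}
\item[(a)] Every solution with $C(P,r)\prec B$ has $D(P,r)>t-2\eta$.
\item[(b)] There are $k$ distinct paths that admit rates with $C(P,r)\prec B$ and $D(P,r)\le t+\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\prec$ be $<$ if $V(t-2\eta)=B$, which includes the case $B=+\infty$. Let it be $\le$ if $V(t-2\eta)>B$. In both cases $C(P,r)\prec B$ implies $C(P,r)<V(t-2\eta)$, which gives (a).

By Lemma~\ref{lem:bound}, (b) follows if $LB_H\prec B$ at every branching. The same lemma, applied to Step 1, shows that $B\le UB\le V(t-2\eta)$ throughout. If $UB=B$ at a branching, then $LB_H<B$. If $UB>B$, then $\prec$ is $\le$, $B$ is finite, and a path $P^*$ with $V_{P^*}(t-\eta)=B$ is not yet listed. The open subgraph containing $P^*$ has a bound of at most $V_{P^*}(t)\le B$. Since $H$ has the least bound, $LB_H\le B$.
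\end{proof}

\noindent
So a failure places the delays of many paths in a strip of width $3\eta$. The difficulty is that the threshold $B$ is itself random. However, $B$ does not change when arcs outside an optimal path are deleted, and those arcs suffice to tell all paths apart.

\begin{proposition}\label{prop:fail}
Fix $t$, $\eta$ and integers $h\ge1$ and $k>2^{h-1}$. On a $\varphi$-perturbed instance, {\sc Window}$(t,\eta,k)$ fails with probability at most $2\,(3\cdot2^h m\varphi\eta)^h$.
\end{proposition}
\begin{proof}
We define a family of unlikely events, and then show that a failure implies one of them.

Fix a relation $\prec$ among $<$ and $\le$, a set $S$ of $h$ arcs, and a nonsingular $0$--$1$ matrix $Y$ of order $h$ with columns indexed by $S$. Write $l_S=(l_a)_{a\in S}$. Let $B_S$ be the optimal value, for deadline $t-\eta$, in the graph without the arcs of $S$. For $y\in\{0,1\}^S$ define
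\[
 R_y=\inf\{\,D(P,r)-y\cdot l_S:\ P\cap S\text{ has incidence vector }y,\ C(P,r)\prec B_S\,\}.
\]
Neither $B_S$ nor $R_y$ depends on $l_S$. Let $\mathcal E(\prec,S,Y)$ be the event that
\begin{equation}\label{eq:event}
 t-2\eta\le R_y+y\cdot l_S\le t+\eta\qquad\text{for every row $y$ of $Y$.}
\end{equation}
Condition on the delays outside $S$. If $R_y$ is infinite for some row, the event is impossible. Otherwise it says that $Yl_S$ lies in a fixed cube of side $3\eta$. As $|\det Y|\ge1$, this confines $l_S$ to a set of volume at most $(3\eta)^h$. The density of $l_S$ is at most $\varphi^h$, so the event has probability at most $(3\varphi\eta)^h$. There are at most $2m^h2^{h^2}$ such events.

Now suppose that the procedure fails. Take $B$, $\prec$ and paths $P_1,\dots,P_k$ from Lemma~\ref{lem:strip}. Let $P^*$ be an optimal path for deadline $t-\eta$, or the empty set if $B=+\infty$. The sets $P_i\setminus P^*$ are distinct. Indeed, if two of them coincide, the difference of the incidence vectors of the two paths is a signed circulation supported on $P^*$. Since $P^*$ has no undirected cycle, this difference is zero.

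A subspace of dimension $p$ contains at most $2^p$ binary vectors, because it projects injectively onto some $p$ coordinates. As $k>2^{h-1}$, the matrix whose rows are the incidence vectors of the sets $P_i\setminus P^*$ has rank at least $h$. Choose a nonsingular submatrix $Y$ of order $h$, with column set $S\subseteq A\setminus P^*$. Deleting $S$ does not change the optimal value, so $B_S=B$. Lemma~\ref{lem:strip}(a) now gives the lower bounds in \eqref{eq:event}. Each row of $Y$ is the incidence vector of some $P_i\cap S$, so Lemma~\ref{lem:strip}(b) gives the upper bounds. Thus $\mathcal E(\prec,S,Y)$ occurs, and the union bound completes the proof.
\end{proof}

\subsection{Overall complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
Correctness was shown in Section~\ref{ssec:outer}. A call of level $j$ runs {\sc Bound} at most $2+jn$ times, with $M=2^j$. Its running time is therefore at most
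\[
 T_j=O\big(mn^2\,4^j\,j\,(j+\log n)\big).
\]
Fix $h$. By Proposition~\ref{prop:fail}, any given call of level $j$ fails with probability at most
\[
 \pi_j=\min\{1,\ \Gamma_h(\Phi2^{-j})^h\},
\]
where $\Gamma_h$ depends only on $h$. Since $\Phi\ge1$, we can take $\Gamma_h$ so large that $\pi_j=1$ for $0\le j\le2^{h-1}$. This covers the levels to which the proposition does not apply.

The exact algorithm reaches a level $j\ge2$ only if the call of level $j-1$ fails. With $h=3q$, Minkowski's inequality gives
\[
 \big(\mathbb E[T^q]\big)^{1/q}\le\sum_{j\ge1}T_j\,\pi_{j-1}^{1/q}
 =O\Big(\sum_{j\ge1}T_j\min\{1,(\Phi2^{-j})^3\}\Big).
\]
Apart from the factor $j(j+\log n)$, the terms grow geometrically up to $j=\log_2\Phi$ and decrease geometrically afterwards. As $n\le2\Phi$, the sum is $O(mn^2\Phi^2\log^2(2\Phi))$. This proves (ii).

For the parametric algorithm take $h=4$. There are $2^{j-1}$ possible intervals of level $j-1$, and each failure creates two calls. So the expected number of calls of level $j$ is at most $2^j\pi_{j-1}$. Each call lists at most $j+1$ paths. Splitting the sums at $j=\log_2\Phi$ as before, we obtain
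\begin{align*}
 \mathbb E|\mathcal L|&\le\sum_{j\ge1}(j+1)2^j\pi_{j-1}=O(\Phi\log(2\Phi)),\\
 \mathbb E[T]&\le\sum_{j\ge1}2^j\pi_{j-1}T_j=O(mn^2\Phi^3\log^2(2\Phi)).\qedhere
\end{align*}
\end{proof}

\subsection{Identical costs}

When the objective is the total bandwidth, the search over the minimum rate reduces to the $\kappa$ capacity values. The dependence on $1/\varepsilon$ and on $\varphi$ then becomes almost linear.

\begin{corollary}\label{cor:unit}
If $f_a=1$ for all $a\in A$, the bound in Theorem~\ref{thm:main}(i) can be replaced by $\Ot(\kappa mn/\varepsilon)$, and the bound in (ii) by $O(\kappa mn^2\Phi\log^2(2\Phi))$.
\end{corollary}
\begin{proof}
Equation \eqref{eq:tau} gives $\tau=|P|/(|P|L+\sigma)<1/L$. If $z(\mu)<c_P$ in \eqref{eq:rates}, then $z(\mu)\ge\mu\sqrt L$, and all rates equal $z(\mu)$. So, for every subgraph and every attainable deadline, some optimal solution either has equal rates or has $\rmin=c_P$.

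The best equal rate solution for deadline $t$ is found in time $O(\kappa mn)$ by the known method \cite{O99,FGS15}. For each capacity $c$, the Bellman--Ford algorithm gives, for all $k<n$, the least fixed delay $\ell$ of a path with at most $k$ arcs, all of capacity at least $c$. If $\ell<t$, try on this path the rate $\max\{\rho,(\sigma+kL)/(t-\ell)\}$, provided that it is at most $c$.

Add this solution as a candidate in Proposition~\ref{prop:test} and in Lemma~\ref{lem:bound}. In the former it now suffices to let $z$ range over the capacities. In the latter, replace the pairs $(z_i,K_i)$ by the pairs $(z,\lfloor(t-\sigma/z)/\Delta\rfloor+n)$, for the capacities $z$ with $\sigma/z<t$. The same rounding proofs apply to an optimal solution with $\rmin=z$. Hence the test takes time $\Ot(\kappa mn/\varepsilon)$, and $T_j=O(\kappa mn^2\,2^jj(j+\log n))$.

Finally, in Lemma~\ref{lem:est} there are now at most $\kappa+1$ distinct values $u_a(\beta)$ and at most $\kappa+1$ distinct graphs $G_{be}$, so the estimate takes time $\Ot(\kappa m)$. Substituting these bounds in the proof of Theorem~\ref{thm:main} gives the claim.
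\end{proof}

\section{Conclusions}\label{sec:end}

The gap left by the Spatial Benders algorithm can be closed without a general-purpose solver: to any relative tolerance in worst-case polynomial time, and to zero in smoothed polynomial time. Branching on initial segments of a path preserves the structure of the problem, and the enumeration of the minimum rate can be confined to the bounding procedure.

\smallskip\noindent
These results are theoretical. The algorithms have not been implemented, and we do not claim that they are faster than SB in practice. A natural use is to run them only when SB stops with a gap. On unperturbed instances with many tied paths the exact algorithm may be very slow, although the FPTAS keeps its guarantee. It would be interesting to know whether a linear dependence on $1/\varepsilon$ is possible for general costs, and whether the analysis extends to schedulers that require admission control.

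\end{document}
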